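# NEAR-OPTIMAL MONOTONICITY TESTING UNDER GAUSSIAN COPULA DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, how many queries are needed to test whether a classifier $f:\mathbb R^d\to\{0,1\}$ is monotone when its inputs follow an unknown Gaussian copula distribution. Without distributional assumptions the problem requires exponentially many queries, and the known efficient testers assume independent features. We give an adaptive tester with one-sided error that makes $\widetilde O(\min\{\sqrt{\kappa d},d\}/\varepsilon)$ queries. Here $\varepsilon$ is the distance to be detected and $\kappa$ is the condition number of the latent correlation matrix. We also prove that $\widetilde\Omega(d/\varepsilon)$ queries are necessary over the whole family. For product distributions our bound is $\widetilde O(\sqrt d/\varepsilon)$, which improves the previous bound $d^{1/2+o(1)}/\varepsilon^2$ in both parameters. The analysis rests on an order-preserving transport inequality for correlated Gaussian measures.

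## 1. Introduction

We study the problem of checking that a high dimensional classifier is monotone. A function $f:\mathbb R^d\to\{0,1\}$ is *monotone* if $f(x)\le f(y)$ whenever $x\le y$ coordinatewise. For a distribution $\mu$, let

$$\operatorname{dist}_\mu(f):=\inf\{\mu(f\ne m):\ m:\mathbb R^d\to\{0,1\}\text{ is monotone}\}.$$

A tester draws unlabeled samples from an unknown $\mu$ and queries $f$ at points of its choice. It must distinguish monotone functions from those with $\operatorname{dist}_\mu(f)\ge\varepsilon$, with success probability $2/3$. This is the testing counterpart of PAC learning (Goldreich, Goldwasser and Ron, 1998).

Most work concerns the uniform distribution on $\{0,1\}^d$. Goldreich et al. (2000) give a tester with $O(d/\varepsilon)$ queries, and Khot, Minzer and Safra (2018) obtain $\widetilde O(\sqrt d/\varepsilon^2)$. Chen et al. (2025) show that $d^{1/2-o(1)}$ queries are needed even with adaptivity. Black, Chakrabarty and Seshadhri (2020) and Harms and Yoshida (2022) reduce product distributions on $\mathbb R^d$ to finite grids. For these distributions, Black, Chakrabarty and Seshadhri (2023) achieve $d^{1/2+o(1)}/\varepsilon^2$ queries.

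These results leave two questions. The first is whether efficient testing is possible when the features are dependent. Some assumption is necessary, since Halevy and Kushilevitz (2007) prove an exponential lower bound for arbitrary distributions. Learning the function first does not help: the learners recently obtained under Ising models (Chandrasekaran et al., 2026) have cost exponential in $\sqrt d$, as in the uniform case. The second question is whether, for product distributions, the factor $d^{o(1)}$ can be made logarithmic.

We answer the first question for Gaussian copulas and the second for adaptive testers. Suppose the latent correlation matrix has smallest eigenvalue at least $\lambda$ and condition number at most $\kappa$. Our tester makes

$$O\!\left(\frac{\min\{\sqrt{\kappa d},\,d\}}{\varepsilon}\,\sqrt{\log\frac1\varepsilon}\;\log\frac{d}{\lambda\varepsilon}\right)\tag{1.1}$$

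queries and draws $(d/\lambda\varepsilon)^{O(1)}$ unlabeled samples. It knows neither the marginals nor the correlation matrix. A lower bound of order $d/(\varepsilon\log(d/\varepsilon))$, at polynomially small $\lambda$, shows that the worst case of (1.1) is optimal up to logarithms. To our knowledge, no subexponential tester was previously known for this family.

The tester replaces each marginal by a Gaussian one, which does not affect monotonicity. It then finds a boundary point of the classifier on a random increasing line and probes around that point at every scale. The boundary points that pass the probes lie on a Lipschitz surface whose constant does not depend on $d$. If the classifier is far from monotone, a transport inequality sends mass across this surface in the wrong direction. Such crossings can occur only on lines that fail the probes, so those lines cannot be rare.

The closest work in technique is that of Ferreira Pinto Jr. (2024), who uses order-constrained transport to test Lipschitz functions on the solid cube. That argument tensorizes a one-dimensional inequality and needs a product measure. Ours uses the displacement convexity of McCann (1997), which applies to correlated measures. Bisection appears in earlier monotonicity testers (Belovs and Blais, 2016; Chakrabarty and Seshadhri, 2019). Our lower bound adapts the communication argument of Blais, Brody and Matulef (2012).

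Section 2 describes the model, Section 3 the tester, and Section 4 its guarantees. Section 5 discusses what remains open. The longer proofs are in the appendix.

## 2. Background

**2.1. Notation.** All functions are Borel, $d\ge2$, and $0<\varepsilon\le1/2$. Let $\mathbf 1$ be the all-ones vector, $I(\cdot)$ the indicator function, and $\Phi$ the standard normal distribution function. For $x\in\mathbb R^d$, write $\bar x=d^{-1}\sum_jx_j$ and $x^\perp=x-\bar x\mathbf 1$. For a positive definite matrix $\Gamma$, let $\gamma_\Gamma=N(0,\Gamma)$ and $\|v\|_\Gamma=(v^T\Gamma^{-1}v)^{1/2}$, and let $\kappa(\Gamma)$ be its condition number. The query complexity is governed by

$$\rho(\Gamma):=\|\mathbf 1\|_\Gamma\,\sup_{v\ge0,\ v\ne0}\frac{\|v\|_2}{\|v\|_\Gamma}.$$

Taking $v=\mathbf 1$ for the lower bound, and using the extreme eigenvalues for the upper bound, gives

$$\sqrt d\le\rho(\Gamma)\le\sqrt{d\,\kappa(\Gamma)}.\tag{2.1}$$

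**2.2. Gaussian Copula Distributions.** Let $X\sim\mu$ have marginal distribution functions $F_j$. Let $U_1,\dots,U_d$ be uniform on $[0,1]$, independent of each other and of $X$. Define

$$Z_j:=\Phi^{-1}\big((1-U_j)F_j(X_j-)+U_jF_j(X_j)\big).\tag{2.2}$$

Each $Z_j$ is standard normal, and $X_j=T_j(Z_j)$ almost surely, where $T_j:=F_j^{-1}\circ\Phi$ is nondecreasing (Rüschendorf, 2009).

**Definition 2.1.** *For $0<\lambda\le1$ and $1\le\kappa\le\infty$, we write $\mu\in\mathcal G_d(\lambda,\kappa)$ if $Z\sim N(0,\Sigma)$ for a correlation matrix $\Sigma$ with $\lambda_{\min}(\Sigma)\ge\lambda$ and $\kappa(\Sigma)\le\kappa$.*

For continuous marginals this is the usual Gaussian copula model, also called the nonparanormal model (Liu, Lafferty and Wasserman, 2009). The class $\mathcal G_d(1,1)$ consists of all product distributions, including discrete ones.

**2.3. Rank-based Correlation Estimates.** Given $n\ge2$ samples, let $\widehat\tau_{jk}$ be Kendall's tau between coordinates $j$ and $k$, with ties broken by the variables $U_j$. Almost surely it equals Kendall's tau of the corresponding latent vectors. Put $\widehat S_{jk}=\sin(\pi\widehat\tau_{jk}/2)$ for $j\neq k$ and $\widehat S_{jj}=1$.

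**Lemma 2.1** (Liu et al., 2012, proof of Theorem 4.2). *For every $t>0$,*
$$\mathbb P\Big(\max_{j,k}|\widehat S_{jk}-\Sigma_{jk}|>t\Big)\le d^2\exp\Big(-\frac{nt^2}{2\pi^2}\Big).$$

## 3. The Line Tester

We first describe a test for step functions under a known Gaussian measure, and then reduce the general problem to it.

**3.1. Testing Along One Line.** Finite nonempty threshold sets $B_1,\dots,B_d\subset\mathbb R$ divide $\mathbb R^d$ into *cells*, which are products of intervals that are open on the left and closed on the right. A *step function* is constant on each cell.

**Definition 3.1.** *Let $N\ge\max\{d,1200\}$. A step function $h:\mathbb R^d\to\{0,1\}$ and a covariance matrix $\Gamma$ are $N$-admissible if:*

1. *the eigenvalues of $\Gamma$ lie in $[1/N,N]$;*
2. *each $B_j$ consists of at most $N$ points of $[-N,N]$, at mutual distance at least $1/N$;*
3. *$h=0$ on the lowest cell and $h=1$ on the highest cell.*

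For $y\perp\mathbf 1$, the *crossing times* of the line $\tau\mapsto y+\tau\mathbf 1$ are the numbers $b-y_j$ with $b\in B_j$ and $j\le d$. They cut the line into at most $N^2+1$ open intervals, on each of which $h$ is constant. The value is $0$ on the first interval and $1$ on the last. A fixed deterministic bisection therefore finds, with $O(\log N)$ queries, a crossing time $c(y)$ such that $h=0$ just before it and $h=1$ just after it.

Let $\xi\in[-1,1]^d$ have independent coordinates with density $\cos^2(\pi s/2)$. For $t\in2^{\mathbb Z}$, define the window

$$W_t(y):=\{\tau\in t\mathbb Z:\ 2t\le|\tau-c(y)|\le8t\}.$$

The *line test* has three steps.

- **Search.** Draw $x\sim\gamma_\Gamma$, set $y=x^\perp$, and compute $c(y)$.
- **Compare.** Reject if $\bar x\ne c(y)$ and $h(x)\ne I(\bar x>c(y))$.
- **Probe.** For each $t\in2^{\mathbb Z}\cap[N^{-10},N^4]$ and each $\tau\in W_t(y)$, draw a fresh $\xi$. Reject if $h(y+\tau\mathbf 1+t\xi)\ne I(\tau>c(y))$.

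The test makes $O(\log N)$ queries. A probe with $\tau>c(y)$ dominates the points of the line just after $c(y)$, where $h=1$. A probe with $\tau<c(y)$ is dominated by the points just before $c(y)$, where $h=0$. The same reasoning applies to $x$. Thus every rejection exhibits a pair of points that violates monotonicity.

**3.2. Rescaling an Ill-conditioned Matrix.** When the condition number is large, we rescale the coordinates before running the line test.

**Proposition 3.1.** *Let $S$ be a positive definite correlation matrix. Let $u$ maximize $\sum_j\log u_j-\frac d2u^TS^{-1}u$ over $u>0$, and put $D=\operatorname{diag}(u)$. Then*
$$\rho(D^{-1}SD^{-1})\le d\qquad\text{and}\qquad \sqrt{\lambda_{\min}(S)}/d\le u_j\le1.$$

*Proof.* The objective is strictly concave and tends to $-\infty$ at the boundary and at infinity. So the maximizer exists and satisfies $(S^{-1}u)_j=1/(du_j)$. For $\Gamma=D^{-1}SD^{-1}$ this says $\Gamma^{-1}\mathbf 1=\mathbf 1/d$, which is the classical scaling of Marshall and Olkin (1968). In particular $\|\mathbf 1\|_\Gamma=\|u\|_S=1$. For $v\ge0$,
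$$\|v\|_2\le\mathbf 1^Tv=d\,\mathbf 1^T\Gamma^{-1}v\le d\|v\|_\Gamma .$$
Finally, Cauchy–Schwarz gives $u_j\le\sqrt{S_{jj}}\,\|u\|_S=1$ and $1/(du_j)\le\|e_j\|_S\|u\|_S\le\lambda_{\min}(S)^{-1/2}$. ∎

**3.3. Unknown Marginals and Correlations.** Let $C_1,C_2$ be sufficiently large absolute constants. Set
$$n=\lceil(d/\lambda\varepsilon)^{C_1}\rceil,\qquad N=n^2,\qquad \rho_0=\min\{\sqrt{\kappa d},d\}.$$

The tester computes $\widehat S$ from $n$ samples, and accepts at once if $\lambda_{\min}(\widehat S)<\lambda/2$. If $\kappa\le d$ it sets $u=\mathbf 1$. Otherwise it takes $u$ from Proposition 3.1 applied to $\widehat S$. Let $D=\operatorname{diag}(u)$ and $\Gamma=D^{-1}\widehat SD^{-1}$. The tester then performs $\lceil C_2\rho_0\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}\rceil$ rounds of the following form, and rejects if any round rejects.

1. For each $j$, draw a separate batch of $n$ fresh samples. Let $a_{j,1}\le\dots\le a_{j,n}$ be their sorted $j$th coordinates, and define
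$$h_0(z):=f\big(a_{1,\lceil n\Phi(z_1)\rceil},\dots,a_{d,\lceil n\Phi(z_d)\rceil}\big).\tag{3.1}$$
2. Let $h(x)=h_0(Dx)$, except that $h$ is set to $0$ on the lowest cell and to $1$ on the highest. Run the line test on $(h,\Gamma)$.

The thresholds of $h$ are $\Phi^{-1}(k/n)/u_j$ for $1\le k<n$. They are at least $1/n$ apart and at most $nd\sqrt{2/\lambda}$ in absolute value. The eigenvalues of $\Gamma$ lie in $[\lambda/2,\,2d^3/\lambda]$. Hence $(h,\Gamma)$ is $N$-admissible. Each query to $h$ costs at most one query to $f$.

## 4. Theoretical Properties

**4.1. Soundness of the Tester.** Our first result joins violating pairs by increasing segments that are short and do not concentrate anywhere. Its constants depend on neither $d$ nor $\Gamma$.

**Theorem 4.1.** *Let $h:\mathbb R^d\to\{0,1\}$ satisfy $\operatorname{dist}_{\gamma_\Gamma}(h)=\alpha>0$. There is a random pair $(X,Y)$ with $X\le Y$, $h(X)=1$ and $h(Y)=0$ almost surely, such that*
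$$\operatorname{law}\big((1-\theta)X+\theta Y\big)\le\frac2\alpha\,\gamma_\Gamma\quad(0<\theta<1),\qquad \mathbb E\exp\big(\|Y-X\|_\Gamma^2/8\big)\le\frac2\alpha .$$

This yields a lower bound on the rejection probability of the line test.

**Theorem 4.2.** *Let $(h,\Gamma)$ be $N$-admissible, with $\alpha:=\operatorname{dist}_{\gamma_\Gamma}(h)\ge1/N$. The line test rejects with probability at least*
$$\frac{\alpha}{2400\,\rho(\Gamma)\sqrt{\log(16/\alpha)}}.$$

The next result extends the domain reduction of Black, Chakrabarty and Seshadhri (2020) to dependent coordinates.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. If $\mu\in\mathcal G_d(\lambda,\infty)$, $0<\delta\le1/2$ and $n\ge(d/\lambda\delta)^C$, then the random function (3.1) satisfies*
$$\mathbb E\operatorname{dist}_{\gamma_\Sigma}(h_0)\ge\tfrac13\big(\operatorname{dist}_\mu(f)-\delta\big).$$

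**Theorem 4.4 (Main Theorem).** *Let $\mu\in\mathcal G_d(\lambda,\kappa)$ and $f:\mathbb R^d\to\{0,1\}$. The tester of Section 3.3 draws $(d/\lambda\varepsilon)^{O(1)}$ unlabeled samples, and its number of queries is bounded by (1.1). It always accepts if $f$ is monotone. It rejects with probability at least $2/3$ if $\operatorname{dist}_\mu(f)\ge\varepsilon$.*

*Proof.* The sample and query counts follow from the construction. If $f$ is monotone then so is every $h$, and no round rejects.

Suppose $\operatorname{dist}_\mu(f)\ge\varepsilon$. By Lemma 2.1, with probability at least $0.9$ all entries of $\widehat S-\Sigma$ are at most $\lambda\varepsilon/(100d)$ in absolute value. Condition on such an $\widehat S$. Then
$$\|\Sigma^{-1/2}(\widehat S-\Sigma)\Sigma^{-1/2}\|_F\le\varepsilon/100.$$
Hence $\lambda_{\min}(\widehat S)\ge\lambda/2$ and $\kappa(\widehat S)\le2\kappa$. By (2.1) and Proposition 3.1, $\rho(\Gamma)\le2\rho_0$. By Pinsker's inequality, $\gamma_{\widehat S}$ and $\gamma_\Sigma$ are within $\varepsilon/100$ in total variation.

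Consider one round, and let $\alpha=\operatorname{dist}_{\gamma_\Gamma}(h)$. The map $x\mapsto Dx$ is an order isomorphism that sends $\gamma_\Gamma$ to $\gamma_{\widehat S}$. The two modified cells have total mass at most $2/n$. Theorem 4.3 with $\delta=\varepsilon/10$ therefore gives
$$\mathbb E\alpha\ge0.3\varepsilon-0.01\varepsilon-2/n\ge\varepsilon/4.$$
It follows that $\mathbb E[\alpha\, I(\alpha\ge\varepsilon/8)]\ge\varepsilon/8$. Since $\varepsilon/8\ge1/N$, Theorem 4.2 shows that the round rejects with probability at least
$$\frac{\varepsilon/8}{4800\,\rho_0\sqrt{\log(128/\varepsilon)}}.$$
The rounds are conditionally independent. For large $C_2$, at least one of them rejects with conditional probability at least $0.9$. ∎

Taking $\lambda=\kappa=1$ gives the following.

**Corollary 4.1.** *Under any unknown product distribution on $\mathbb R^d$, monotonicity can be tested with one-sided error using $O\big(\sqrt d\,\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}\,\log(d/\varepsilon)\big)$ adaptive queries. This includes the uniform distribution on $\{1,\dots,k\}^d$ for every $k$.*

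**4.2. A Matching Lower Bound.** Dependence can raise the query complexity from about $\sqrt d$ to about $d$.

**Theorem 4.5.** *There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds for $d\ge5$ and $\varepsilon\le\varepsilon_0$. Let $\lambda=c_0/(d+\varepsilon^{-2})$. For some Gaussian $\mu\in\mathcal G_d(\lambda,2/\lambda)$, every tester needs at least*
$$\frac{c_0\,d}{\varepsilon\log(d/\varepsilon)}$$
*queries. This holds even if the tester is adaptive, has two-sided error and knows $\mu$.*

Theorems 4.4 and 4.5 show that the query complexity over $\mathcal G_d(\lambda,\infty)$ is $\widetilde\Theta(d/\varepsilon)$ whenever $(\varepsilon/d)^{O(1)}\le\lambda\le c_0/(d+\varepsilon^{-2})$.

## 5. Conclusions and Discussion

Monotonicity can be tested under Gaussian copulas with a nearly linear number of queries, and this is optimal up to logarithms. For fixed $\varepsilon$, the bound $\sqrt{\kappa d}$ has the right exponent at both ends of its range: at $\kappa=1$ by Chen et al. (2025), and at $\kappa\asymp d$ by Theorem 4.5. We have not proved a matching lower bound between these values.

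Our tester is adaptive, whereas those of Khot, Minzer and Safra (2018) and Black, Chakrabarty and Seshadhri (2023) are not. Corollary 4.1 therefore does not improve the nonadaptive bounds. We have not optimized the number of unlabeled samples. Finally, Definition 2.1 does not cover discrete features obtained by thresholding correlated Gaussians.

## APPENDIX A: PROOFS OF MAIN RESULTS

### A.1. Proof of Theorem 4.1

We use two standard results.

**Lemma A.1** (Strassen, 1965; Villani, 2003, Theorem 1.27). *Let $\gamma$ be a probability measure on $\mathbb R^d$ and let $R\subset\mathbb R^d\times\mathbb R^d$ be compact. Write $R[E]=\{y:(x,y)\in R\text{ for some }x\in E\}$. The maximum of $\pi(R)$ over couplings $\pi$ of $\gamma$ with itself equals $\inf_{E\text{ closed}}\{1-\gamma(E)+\gamma(R[E])\}$.*

**Lemma A.2** (Ambrosio, Gigli and Savaré, 2008, Theorems 6.1.4, 6.2.4, 6.2.7 and Lemma 5.5.3). *Let $\nu_0,\nu_1$ be compactly supported probability measures with Lebesgue densities $p_0,p_1$. Let $L\ge0$ be a $C^2$ function with positive definite Hessian.*

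1. *The optimal coupling for the cost $L(y-x)$ is unique, is induced by a map $r$, and is concentrated on a cyclically monotone set for this cost.*
2. *At $\nu_0$-almost every point, $r$ has an approximate differential $\nabla r$ that is diagonalizable with nonnegative eigenvalues.*
3. *Let $q$ be injective and approximately differentiable on a set of full $\nu_0$-measure. The image of $\nu_0$ under $q$ has a density $p$ if and only if $\det\nabla q\ne0$ $\nu_0$-almost everywhere. In that case $p(q(x))=p_0(x)/|\det\nabla q(x)|$ for $\nu_0$-almost every $x$.*

*Proof of the theorem.* Write $\gamma=\gamma_\Gamma$, let $\varphi$ be its density, and put $M=2/\alpha$.

*Step 1: an ordered coupling.* This is the continuous form of the matching argument of Fischer et al. (2002). Choose compact sets $A\subset h^{-1}(1)$ and $B\subset h^{-1}(0)$ with $\gamma(A\cup B)\ge1-\alpha/2$. Let $R=\{(x,y)\in A\times B:x\le y\}$.

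For closed $E$, the indicator of the closed set $(E\cap A)+\mathbb R_+^d$ is monotone. It differs from $h$ only within $(A\setminus E)\cup R[E]\cup(A\cup B)^c$. Thus $1-\gamma(E)+\gamma(R[E])\ge\alpha/2$. By Lemma A.1, some coupling gives $R$ mass at least $\alpha/2$. Conditioning it on $R$ gives an ordered coupling of two measures $\nu_0,\nu_1\le M\gamma$, supported on $A$ and $B$ respectively.

*Step 2: optimal couplings for a penalized cost.* For $k\ge1$, let
$$L_k(v)=\|v\|_2^2+k\sum_j\max\{-v_j,0\}^4,$$
and let $r$ be the optimal map from $\nu_0$ to $\nu_1$ for this cost. Applying Lemma A.2(1) with the two measures exchanged shows that $r$ is injective on a set of full measure.

The same holds for $r_\theta(x)=(1-\theta)x+\theta r(x)$ when $0<\theta<1$. Suppose $r_\theta(x)=r_\theta(x')$ with $x\ne x'$. Then $v=r(x)-x$ and $v'=r(x')-x'$ are distinct, and
$$r(x')-x=\theta v+(1-\theta)v',\qquad r(x)-x'=(1-\theta)v+\theta v'.$$
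By strict convexity, exchanging the two targets lowers the cost. This contradicts cyclical monotonicity.

Let $\sigma_1,\dots,\sigma_d\ge0$ be the eigenvalues of $\nabla r(x)$. Then
$$\det\nabla r_\theta(x)=\prod_i(1-\theta+\theta\sigma_i)\ge(\det\nabla r(x))^\theta .$$
By Lemma A.2(3), applied to $r$ and to $r_\theta$, the image of $\nu_0$ under $r_\theta$ has a density $p_\theta$. For $\nu_0$-almost every $x$ it satisfies

$$\begin{aligned}p_\theta(r_\theta(x))&\le p_0(x)^{1-\theta}p_1(r(x))^\theta\le M\varphi(x)^{1-\theta}\varphi(r(x))^\theta\\&=M\varphi(r_\theta(x))\exp\Big(-\tfrac12\theta(1-\theta)\|r(x)-x\|_\Gamma^2\Big).\end{aligned}$$

In particular $p_\theta\le M\varphi$ almost everywhere. Taking $\theta=1/2$ also gives
$$\int e^{\|r(x)-x\|_\Gamma^2/8}\,d\nu_0(x)\le M\int_{\{p_{1/2}>0\}}\frac{\varphi}{p_{1/2}}\,p_{1/2}\le M.$$
So the optimal coupling satisfies both inequalities of the theorem.

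*Step 3: the limit.* The ordered coupling of Step 1 has a finite $L_k$-cost that does not depend on $k$. Hence the optimal coupling satisfies $\mathbb E\sum_j\max\{X_j-Y_j,0\}^4=O(1/k)$. All these couplings are supported on the compact set $A\times B$, so a subsequence converges weakly. The limit is supported on $A\times B$ and has $X\le Y$. Both inequalities pass to the limit, because they can be checked against continuous functions. ∎

### A.2. Proof of Theorem 4.2

Write $\gamma=\gamma_\Gamma$ and $\rho=\rho(\Gamma)$, and let $p_{\rm rej}$ be the rejection probability. Define $g_t(x)=\mathbb E\,h(x+t\xi)$. Call $y\perp\mathbf 1$ *regular* if

$$|g_t(y+\tau\mathbf 1)-I(\tau>c(y))|\le\tfrac14\quad\text{for all }t\in2^{\mathbb Z}\text{ and }\tau\in W_t(y).\tag{A.1}$$

Let $\eta=\gamma\{x:x^\perp\text{ is not regular}\}$. We first show that the test detects irregular lines.

**Lemma A.3.** $\eta\le4p_{\rm rej}+2N^{-4}$.

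*Proof.* Call $y$ *generic* if $\|y\|_\infty\le N^3$ and the crossing times $b-y_j$, for distinct pairs $(j,b)$, are at least $N^{-9}$ apart. Let $x\sim\gamma$ and $y=x^\perp$. Since $\mathbb E\|x\|_2^2\le N^2$, the first condition fails with probability at most $N^{-4}$. Crossing times of the same coordinate are at least $1/N$ apart. For $j\ne k$, the variable $y_j-y_k=x_j-x_k$ is Gaussian with variance at least $2/N$. A union bound over at most $N^4$ pairs shows that the second condition fails with probability at most $N^4N^{-9}\sqrt N\le N^{-4}$.

Let $y$ be generic and $\tau\in W_t(y)$. The $j$th coordinate of $y+\tau\mathbf 1+t\xi$ is $y_j+c(y)+s_j$, where $t\le|s_j|\le9t$ and every $s_j$ has the sign of $\tau-c(y)$.

If $t<N^{-10}$, then $|s_j|<N^{-9}$. The point therefore lies in the cell that the line occupies just after $c(y)$ or just before it, according to this sign. If $t>N^4$, then because $|c(y)|\le N^3+N$, the point lies in the highest or the lowest cell, according to the same sign. In both cases the inequality in (A.1) holds with error zero.

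Hence a generic irregular $y$ violates (A.1) at a scale that the test examines. The corresponding probe rejects with probability at least $1/4$. ∎

**Lemma A.4.** *If $y$ and $y'$ are regular, then $|c(y)-c(y')|\le32\|y-y'\|_2$.*

*Proof.* The density $\cos^2(\pi s/2)$, extended by zero, is $C^1$. Its score $\ell(s)=-\pi\tan(\pi s/2)$ has mean $0$ and variance $\pi^2$. By independence and Cauchy–Schwarz,
$$|v^T\nabla g_t(x)|=\frac1t\Big|\mathbb E\Big[\big(h(x+t\xi)-\tfrac12\big)\sum_jv_j\ell(\xi_j)\Big]\Big|\le\frac{\pi\|v\|_2}{2t}.$$

Suppose $\Delta:=c(y')-c(y)>0$. Choose $t\in2^{\mathbb Z}$ with $5t\le\Delta<10t$, and then $\tau\in t\mathbb Z$ with $2t\le\tau-c(y)\le3t$. Then $2t\le c(y')-\tau\le8t$, so $\tau$ lies in both windows. By (A.1),
$$\tfrac12\le g_t(y+\tau\mathbf 1)-g_t(y'+\tau\mathbf 1)\le\frac{\pi\|y-y'\|_2}{2t}.$$
Thus $\Delta<10t\le10\pi\|y-y'\|_2$. ∎

By McShane's extension theorem, there is a $32$-Lipschitz function $\widetilde c$ on $\mathbf 1^\perp$ that agrees with $c$ at every regular point. Define
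$$\Psi(x)=\bar x-\widetilde c(x^\perp),\qquad\widetilde h(x)=I(\Psi(x)>0).$$
The function $\Psi$ is $33$-Lipschitz. Since $c(y)$ is a crossing time,

$$x^\perp\text{ regular}\ \Longrightarrow\ \Psi(x)=x_j-b\ \text{ for some }j\le d\text{ and }b\in B_j.\tag{A.2}$$

**Lemma A.5.** *If $\widetilde\alpha:=\operatorname{dist}_\gamma(\widetilde h)>0$, then $\widetilde\alpha\le150\,\rho\,\eta\sqrt{\log(8/\widetilde\alpha)}$.*

*Proof.* Apply Theorem 4.1 to $\widetilde h$. Put $V=Y-X\ge0$, $X_\theta=X+\theta V$ and $K=\sqrt{8\log(8/\widetilde\alpha)}$. By Markov's inequality, $\mathbb P(\|V\|_\Gamma>K)\le1/4$. Since $\Psi(X)>0$ almost surely, there is a $\delta>0$ for which the event
$$E=\{\Psi(X)\ge\delta,\ \|V\|_\Gamma\le K\}$$
has probability at least $1/2$. On $E$, the definition of $\rho$ gives $\|V\|_2\le\rho K/\|\mathbf 1\|_\Gamma$. Let
$$J=\{x:\ x^\perp\text{ is not regular and }0<\Psi(x)<\delta\}.$$

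Fix an outcome in $E$, and let $\psi(\theta)$ be $\Psi(X_\theta)$ clipped to $[0,\delta]$. Then $\psi(0)=\delta$, $\psi(1)=0$, and $\psi$ is $33\|V\|_2$-Lipschitz.

Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. So $\psi'=0$ almost everywhere on $\{\psi=0\}\cup\{\psi=\delta\}$. Likewise $\psi'=V_j\ge0$ almost everywhere on each of the finitely many sets $\{\theta:\psi(\theta)=X_j+\theta V_j-b\}$. By (A.2), these sets together cover all $\theta$ with $X_\theta\notin J$. Consequently, on $E$,
$$\delta\le\frac{33\rho K}{\|\mathbf 1\|_\Gamma}\int_0^1I(X_\theta\in J)\,d\theta .$$
Taking expectations and using the bound on the law of $X_\theta$, we obtain
$$\frac\delta2\le\frac{33\rho K}{\|\mathbf 1\|_\Gamma}\cdot\frac2{\widetilde\alpha}\,\gamma(J).$$

Under $\gamma$, the conditional law of $\bar x$ given $x^\perp$ is Gaussian with variance $\|\mathbf 1\|_\Gamma^{-2}$. Hence $\gamma(J)\le\eta\,\delta\,\|\mathbf 1\|_\Gamma/\sqrt{2\pi}$. This gives $\widetilde\alpha\le132\rho K\eta/\sqrt{2\pi}$, which implies the claim. ∎

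*Proof of the theorem.* Suppose $x^\perp$ is regular and $h(x)\ne\widetilde h(x)$. Then the comparison step rejects, apart from a null set of $x$. Together with Lemma A.3, this gives
$$\gamma(h\ne\widetilde h)\le p_{\rm rej}+\eta\le5p_{\rm rej}+2N^{-4}.$$
If the right side is at least $\alpha/2$, then $p_{\rm rej}\ge\alpha/20$ and we are done. Otherwise $\widetilde\alpha\ge\alpha/2$, and Lemma A.5 gives
$$\eta\ge\eta_0:=\frac{\alpha}{300\rho\sqrt{\log(16/\alpha)}}.$$
By (2.1) and admissibility, $\rho\le N^{3/2}$. Therefore $\eta_0\ge1/(300N^3)\ge4N^{-4}$. Lemma A.3 now yields $p_{\rm rej}\ge\eta_0/8$. ∎

### A.3. Proof of Theorem 4.3

Write $\gamma=\gamma_\Sigma$ and $f_0(z)=f(T_1(z_1),\dots,T_d(z_d))$.

*Step 1: passing to the latent space.* For fixed $U$, (2.2) defines a nondecreasing map from $x$ to $z$. Clip its coordinates to $[-b,b]$ and compose it with any monotone $m$. The result is a monotone function of $x$. Its error against $f$, averaged over $U$, is at most $\gamma(m\ne f_0)+\gamma(\|z\|_\infty>b)$. Letting $b\to\infty$ shows that $\operatorname{dist}_\mu(f)\le\operatorname{dist}_\gamma(f_0)$.

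We may write $a_{j,k}=T_j(\zeta_{j,k})$, where $\zeta_{j,1}\le\dots\le\zeta_{j,n}$ are standard normal order statistics, independent across $j$. Then $h_0=f_0\circ Q$, where $Q(z)_j=\zeta_{j,\lceil n\Phi(z_j)\rceil}$.

*Step 2: a small increasing perturbation.* Let $\beta$ be a sufficiently small absolute multiple of $\delta$. Put
$$P=\frac d{\lambda\beta},\qquad s=\frac\beta2\sqrt{\frac\lambda d},\qquad\sigma=\frac s2\sqrt{\frac\beta d}.$$
Take $Z\sim\gamma$, $W\sim N(s\mathbf 1,\sigma^2I_d)$ and $Q$ independent, and set $Z'=Z+W$. Chebyshev's inequality gives $\mathbb P(\min_jW_j<s/2)\le\beta$. By Pinsker's inequality, the laws of $Z$ and $Z'$ are within $\mathbb E\|W\|_2/\sqrt\lambda\le\beta$ in total variation.

*Step 3: comparing pairs.* We claim that the laws of $(Q(Z),Q(Z'))$ and $(Z,Q(Z'))$ are both within $O(\beta)$ of the law of $(Z,Z')$ in total variation.

Let $p$ be the density of $(Z,Z')$ relative to $N(0,I_{2d})$. Up to an additive constant,
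$$\log p(z,z')=-\tfrac12\|z\|_\Sigma^2-\frac{\|z'-z-s\mathbf 1\|_2^2}{2\sigma^2}+\tfrac12\|z\|_2^2+\tfrac12\|z'\|_2^2 .$$
On $[-2P,2P]^{2d}$ this function is $P^{C'}$-Lipschitz in the maximum norm, for an absolute constant $C'$. Let $E$ be the event that:

- $\|Z\|_\infty$ and $\|Z'\|_\infty$ are at most $P$;
- $\|Q(Z)-Z\|_\infty$ and $\|Q(Z')-Z'\|_\infty$ are at most $\beta P^{-C'}$;
- $\lceil n\Phi(Z_j)\rceil\ne\lceil n\Phi(Z'_j)\rceil$ for every $j$.

We first bound $\mathbb P(E^c)$. With probability $1-O(\beta)$, all $\Phi(Z_j)$ and $\Phi(Z_j')$ lie in $[\beta/d,1-\beta/d]$ and all $W_j$ are at least $s/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_{z,j}|\Phi(Q(z)_j)-\Phi(z_j)|\le n^{-1/4}$ except with probability $2de^{-\sqrt n/2}$. The function $\Phi^{-1}$ is $O(d/\beta)$-Lipschitz on $[\beta/2d,1-\beta/2d]$. These facts imply all three conditions once $n$ exceeds a fixed power of $P$. Thus $\mathbb P(E^c)=O(\beta)$.

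Let $\mathbb E_0$ denote expectation when $(Z,Z')\sim N(0,I_{2d})$ instead. Under this law the $2d$ indices in the third condition are independent and uniform. Order statistics taken at two distinct uniformly random ranks are independent standard normals. So, conditionally on the third condition, $(Q(Z),Q(Z'))\sim N(0,I_{2d})$. Moreover, $p(Z,Z')\le e^\beta p(Q(Z),Q(Z'))$ on $E$. For any Borel set $A$ it follows that

$$\begin{aligned}\mathbb P\big(E,\ (Q(Z),Q(Z'))\in A\big)&\le e^\beta\,\mathbb E_0\big[I(E)\,(pI_A)(Q(Z),Q(Z'))\big]\\&\le e^\beta\,\mathbb P\big((Z,Z')\in A\big).\end{aligned}$$

This proves the claim for the first pair. The same argument applies to $(Z,Q(Z'))$, whose law under $\mathbb E_0$ is exactly $N(0,I_{2d})$.

*Step 4: a monotone approximation to $f_0$.* Let $\alpha=\mathbb E\operatorname{dist}_\gamma(h_0)$. For each of the finitely many possible functions $h_0$, choose a monotone $m$ with $\gamma(m\ne h_0)\le\operatorname{dist}_\gamma(h_0)+\beta$. By Step 2,
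$$\mathbb P\big(m(Z)\ne m(Z')\big)=\mathbb E[m(Z')-m(Z)]+2\,\mathbb P\big(m(Z)>m(Z')\big)\le3\beta .$$
At each of $Z$ and $Z'$, the functions $h_0$ and $m$ disagree with probability at most $\alpha+2\beta$. Hence
$$\mathbb P\big(f_0(Q(Z))\ne f_0(Q(Z'))\big)\le2\alpha+O(\beta).$$
By Step 3, $\mathbb P(f_0(Z)\ne h_0(Z'))\le2\alpha+O(\beta)$, and therefore
$$\mathbb P\big(f_0(Z)\ne m(Z+W)\big)\le3\alpha+O(\beta).$$
For fixed $Q$ and $W$, the function $z\mapsto m(z+W)$ is monotone. Thus $\operatorname{dist}_\gamma(f_0)\le3\alpha+\delta$, and Step 1 completes the proof. ∎

### A.4. Proof of Theorem 4.5

We reduce from set disjointness. On a universe of size $M$, its public-coin randomized communication complexity is $\Omega(M)$ (Kalyanasundaram and Schnitger, 1992).

*The distribution.* For an integer $m\ge1$, put
$$\ell(x)=x_1+2mx_2+\sum_{j\ge3}x_j.$$
Let $\mu$ be the Gaussian law under which $\ell(X),X_2,\dots,X_d$ are independent standard normals. With $q=4m^2+d-1$, the eigenvalues of its correlation matrix are $1$ and $1\pm\sqrt{1-1/q}$. They lie in $[1/(2q),2]$.

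*The function.* Alice holds sets $S_0,\dots,S_{m-1}\subset\{5,\dots,d\}$, and Bob holds sets $S'_0,\dots,S'_{m-1}\subset\{5,\dots,d\}$. Let $w(s)$ be the distance from $s$ to the nearest integer. If $k=\lfloor mx_2\rfloor\in\{0,\dots,m-1\}$, define

$$A(x)=\min\Big\{w(mx_2),\,w\Big(x_3+\sum_{j\in S_k}x_j\Big)\Big\},\qquad B(x)=\min\Big\{w(mx_2),\,w\Big(x_4+\sum_{j\in S'_k}x_j\Big)\Big\}.$$

Otherwise let $A(x)=B(x)=0$. Both functions vanish when $mx_2$ is an integer, so both are $m$-Lipschitz in $x_2$. They are $1$-Lipschitz in every other coordinate.

Let $H=\ell+A+B$ and $K=80(m+d)$. Write $[x]$ for $x$ rounded down coordinatewise to multiples of $1/K$, and set
$$f(x)=I\big(H([x])\ge0\big).$$
The coordinatewise Lipschitz constants of $H$ sum to at most $4(m+d)$. Hence $|H([x])-H(x)|\le0.05$.

*Disjoint inputs.* Suppose $S_k\cap S'_k=\emptyset$ for every $k$. For fixed $x_2$, at most one of $A$ and $B$ depends on any given $x_j$ with $j\ge3$, so $H$ is nondecreasing in that coordinate. It is also nondecreasing in $x_1$ and $x_2$. Thus $f$ is monotone.

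*Intersecting inputs.* Suppose $j\in S_k\cap S'_k$. Let $G$ be the set of $x$ such that
$$\ell(x)\in[-0.7,-0.6],\qquad mx_2-k\in[0.45,0.55],\qquad|x_j|\le1,$$
and such that both $x_3+\sum_{i\in S_k}x_i$ and $x_4+\sum_{i\in S'_k}x_i$ have fractional part in $[0.6,0.61]$. Integrating first over $X_3$ and $X_4$ shows that $\mu(G)\ge2c_1/m$, for an absolute constant $c_1>0$.

For $x\in G$ and $x'=x+0.3e_j$,
$$H(x)\ge-0.7+0.78=0.08,\qquad H(x')\le-0.6+0.3+0.2=-0.1.$$
So $f(x)=1$ and $f(x')=0$, and every monotone function disagrees with $f$ at $x$ or at $x'$. The density of $\mu$ at $x'$ is at least half its density at $x$. The sets $G$ and $G+0.3e_j$ are disjoint. Therefore $\operatorname{dist}_\mu(f)\ge\mu(G)/2\ge c_1/m$.

*The protocol.* Take $\varepsilon_0=\min\{c_1,1/2\}$ and $m=\lfloor c_1/\varepsilon\rfloor$. The players simulate the tester with public randomness, which also supplies the samples from $\mu$. To answer a query $x$, they exchange $A([x])$ and $B([x])$. These are multiples of $1/K$ in $[0,1/2]$, so the exchange costs $O(\log K)$ bits. The tester's answer decides disjointness on a universe of size $m(d-4)$. It must therefore make
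$$\Omega\Big(\frac{m(d-4)}{\log K}\Big)=\Omega\Big(\frac{d}{\varepsilon\log(d/\varepsilon)}\Big)$$
queries. Since $q=O(d+\varepsilon^{-2})$, the distribution $\mu$ belongs to the stated class when $c_0$ is small enough. ∎
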